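# A Mixed Step Smoothing Quasi-Newton Method for Linear Second-Order Cone Programming: Global Complexity and Superlinear Convergence Whenever a KKT Point Exists

Claude

*Autonomous unpublished manuscript*

First, the Karush-Kuhn-Tucker (KKT) condition of a linear second-order cone program with $m$ equality constraints and $n$ variables is regularized, smoothed, and reduced to $m$ equations. Next, these equations are solved by a derivative-free quasi-Newton method that mixes short secant steps with long extrapolation steps. Finally, in exact arithmetic and assuming only that a KKT point exists, we prove that the whole sequence converges to a KKT point with any chosen integer Q-order $p$, $2\le p\le 1+\sqrt m$. Eventually each iteration needs at most $m+50p^2q_*^3$ residual evaluations, where the integer $q_*$ depends on the problem and need not be known. If $m\le n$ and the data are scaled using a known bound $\zeta\ge1$ on the norm of a solution, the same method reaches KKT error $\varepsilon$ within $O(\sqrt{mn}\,\ln(n\zeta/\varepsilon))$ evaluations.

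## 1. Introduction

A linear second-order cone programming (SOCP) problem and its dual are

$$
\min\{c^Tx: Ax=b,\ x\in K\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\in K\}. \tag{1}
$$

Here $A=(A_1,\dots,A_r)\in R^{m\times n}$, $K=K_1\times\dots\times K_r$, and $K_i=\{(x_0;\bar x)\in R\times R^{n_i-1}:x_0\ge\|\bar x\|\}$. Vectors of $R^n$ are split into blocks accordingly.

In [1], Gui, Hu, and Zhu applied Broyden's method, with a mixed derivative-free line search, to a smoothed KKT system of size $2n+m+1$. Their Theorems 11 and 13 state global and superlinear convergence to the unique solution when $A$ has full row rank. The proofs use a bounded level set and a Lipschitz continuous, uniformly invertible Jacobian. These properties do not follow from the rank condition (see Section 5), so they act as additional hypotheses. In [2], a smoothing quasi-Newton method was given for general second-order cone complementarity problems. Its superlinear rate also rests on Jacobian nonsingularity.

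In [3], a smoothing Newton method was shown to need $O(\sqrt r\ln(1/\varepsilon))$ Newton systems under full row rank and the Slater condition. In [4], Vladu extended ideas of [5] to an interior point method that uses only gradients of a strongly self-concordant barrier. For well-conditioned problems in dimension $m$ with barrier parameter $\nu$, it needs $\sqrt{m\nu}\ln(1/\varepsilon)$ gradients up to further logarithmic factors. In [6], superlinear convergence without strict complementarity was proved for semidefinite programming. That result requires strict feasibility, higher derivatives, a suitable reparametrization exponent as input, and a uniform regularity condition on the predictor.

We give a new derivative-free algorithm and assume only that a KKT point exists, which is necessary for convergence to one. Theorem 10 proves global convergence with an explicit evaluation bound. When the norm of a solution can be bounded in advance, the bound has the order of [4] with no further logarithmic factor and no interior point. At moderate accuracy it is smaller still if $A$ has small effective rank. Theorem 13 proves superlinear convergence without full rank, strict feasibility, uniqueness, strict complementarity, nondegeneracy, or an error bound.

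Several ingredients are borrowed. Paying for unsuccessful steps by a matrix potential, and scaling the barrier to control its drift, come from [4, 5]. The switch between the BFGS and DFP updates and its eigenvalue monotonicity are due to Fletcher [7]. Self-concordance was used for smoothing methods in [3]. Interpolation in a fractional power of the path parameter is the endgame of [8], and the corresponding expansions of central paths were studied in [6, 9]. Reusing one difference Jacobian for many steps is classical [10]. We claim no improvement over the arithmetic bounds of cutting plane methods or of methods based on fast matrix multiplication.

## 2. Preliminaries and Algorithm

This section derives the reduced system and states the algorithm. Arithmetic is exact, and a root counts as one operation.

On one block the Jordan product is $x\circ z=(x^Tz;\,x_0\bar z+z_0\bar x)$, with identity $e=(1;0)$. Square roots and inverses act on the spectral values $x_0\pm\|\bar x\|$. The KKT condition for $u=(x,y,z)$ is

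$$
Ax=b,\qquad A^Ty+z=c,\qquad x,z\in K,\qquad x^Tz=0. \tag{2}
$$

For $x,z\in K$, the KKT error is

$$
\operatorname{err}(u)=\max\{\|Ax-b\|,\ \|A^Ty+z-c\|,\ x^Tz\}.
$$

As in [1], let $\varphi(x,z,\mu)=x+z-\sqrt{x^2+z^2+2\mu^2e}$ be the smoothing Fischer-Burmeister function on one block.

**Proposition 1** (see [11]). *Let $\mu>0$. The zeros of $\varphi(\cdot,\cdot,\mu)$ are exactly the pairs of interior points of the cone with $x\circ z=\mu^2e$.*

Put

$$
m_i=\min\{n_i,m\},\qquad \nu=m+2\sum_{i=1}^r m_i,\qquad \delta=10^{-3}.
$$

Multiplying $(A,b,c)$ by a positive number leaves $x,y$ unchanged and multiplies $z$ and the KKT error by that number. We therefore scale the data once so that

$$
\max\{\|A\|,\|b\|,\|c\|\}\le \frac{\delta}{6\sqrt\nu}. \tag{3}
$$

For $t\ge2$, consider the regularized system

$$
Ax-b+\frac yt=0,\qquad A^Ty+z-c-\frac xt=0,\qquad \varphi\Big(x_i,z_i,\sqrt{2m_i/t}\Big)=0\quad(1\le i\le r). \tag{4}
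$$

For any $y\in R^m$, define

$$
v=t(A^Ty-c),\qquad x_i=\tfrac12\Big(v_i+\sqrt{v_i^2+8m_ie}\Big),\qquad z=\frac{x-v}{t}. \tag{5}
$$

The spectral values show that $x,z\in\operatorname{int}K$ and $x_i\circ z_i=(2m_i/t)e$. Hence the last two equations of (4) hold, and the first becomes

$$
G(y,t):=y+t(Ax-b)=0. \tag{6}
$$

An *evaluation* is one computation of (5) and (6). It costs one product with $A$, one with $A^T$, and $O(m+n)$ operations. We write

$$
\rho(y,t)=\sqrt\nu+\|x\|+\|y\|,
$$

and for $s\ne0$ and $0<\eta\le1$ we define the secant vector

$$
Q(s,\eta)=\frac{G(y+hs,t)-G(y,t)}{h},\qquad h=\frac{\eta}{12t\|s\|}. \tag{7}
$$

The algorithm keeps a point $(y,t)$ and a symmetric positive definite $m\times m$ matrix $H$. The inverse $B=H^{-1}$ is used only in the analysis. Iteration $j$ starts at $t=t_j$. It is called *early* if $\ln t_j<\sqrt m$ and *late* otherwise.

**Procedure C($\tau$)** (*correction*). Set $g=G(y,t)$, $d=0$, $i=0$, and $k=0$.

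(C1) If the applicable test below holds, replace $y$ by $y+d$ and return:

$$
\|g\|\le\frac\tau8\Big(1+\frac1{i+1}\Big)\quad\text{(early)},\qquad \exp(\sqrt m)\,g^THg\le\frac{\tau^2}{16}\quad\text{(late)}. \tag{8}
$$

(C2) Increase $k$ by one, put $\eta_k=1/(200mk^2)$, and compute

$$
s=-Hg,\qquad w=Q(s,\eta_k),\qquad \alpha=g^THg,\qquad \beta=s^Tw,\qquad \gamma=w^THw,\qquad \chi=\frac{\max\{\alpha,\gamma\}}{\beta}.
$$

(C3) If $\chi\le3/2$, *accept* $s$: replace $(d,g,i)$ by $(d+s,g+w,i+1)$. Otherwise *update* $H$ to

$$
H_+=\begin{cases}\Big(I-\dfrac{sw^T}{\beta}\Big)H\Big(I-\dfrac{ws^T}{\beta}\Big)+\dfrac{ss^T}{\beta},&\alpha\ge\gamma\quad\text{(BFGS)},\\[3mm] H-\dfrac{Hww^TH}{\gamma}+\dfrac{ss^T}{\beta},&\alpha<\gamma\quad\text{(DFP)}.\end{cases} \tag{9}
$$

In either case go to (C1).

**Procedure R** (*restart*). Let $f_1,\dots,f_m$ be the coordinate vectors. Starting from $W_0=I$, make the Broyden rank one updates

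$$
W_k=W_{k-1}+\Big(Q\big(f_k,\tfrac1{16m^2t^3}\big)-W_{k-1}f_k\Big)f_k^T,\qquad k=1,\dots,m,
$$

keeping $W_k^{-1}$ by the Sherman-Morrison formula. Set $H=\frac12(W_m^{-1}+W_m^{-T})$.

**Algorithm A.**

*Step 0. Initialization.* Choose an integer $p$ with $2\le p\le1+\sqrt m$. Set $y_0=0$, $t_0=2$, $H=I$, and $j=0$.

*Step 1. Choice of Rule.* Set $(y,t)=(y_j,t_j)$. If the iteration is early, go to Step 3. Otherwise run R.

*Step 2. Long Step.* For $q=1,\dots,j$, put $\omega=4pq$ and do the following.

(2.1) For $i=0,\dots,\omega$, set $t^{(i)}=t(1+i/t)^q$. Starting from $y'=y$, make $2\omega$ steps $y'\leftarrow y'-HG(y',t^{(i)})$, and call the result $y^{(i)}$.

(2.2) Let $Y$ be the vector polynomial of degree at most $\omega$ with $Y((t^{(i)})^{-1/q})=y^{(i)}$ for all $i$. Set $\hat y=Y(t^{-p/q})$.

(2.3) If $\|G(\hat y,t^p)\|\le\delta t^{-2p}$, replace $(y,t)$ by $(\hat y,t^p)$ and go to Step 4.

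*Step 3. Short Steps.*

(3.1) While $t<t_j^2$, replace $t$ by $\min\{t(1+\delta/\rho(y,t)),\,t_j^2\}$ and run C($\delta$).

(3.2) For $k=1,\dots,\log_2t$, run C($4^{-k}\delta$).

One pass of either loop is a *round*. In a late iteration, run R again after every $\lceil\sqrt m\rceil$ rounds.

*Step 4. Update.* Set $(y_{j+1},t_{j+1})=(y,t)$, and let $u_{j+1}=(x,y,z)$ be given by (5). Increase $j$ by one and go to Step 1.

Every $t_j$ is a power of two, and $t_{j+1}\ge t_j^2$. If $\hat y$ is accumulated by Lagrange's formula, the storage besides the data is $O(m^2+n)$. The work besides products with $A$ and $A^T$ is $O(m^2+n)$ per evaluation on average.

## 3. Global Convergence

This section proves convergence and counts evaluations. All constants hidden in $O(\cdot)$ here are absolute.

Let $J=J(y,t)$ be the Jacobian of $G$ in $y$. Write $\|s\|_P=(s^TPs)^{1/2}$ and $\lambda(y,t)=\|G(y,t)\|_{J^{-1}}$. With $\sigma_i$ the singular values of $A$, the *effective rank* is

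$$
N(t)=\sum_i\frac{t^2\sigma_i^2}{1+t^2\sigma_i^2}\le m.
$$

For symmetric positive definite $P,P'$, let $\theta_i$ be the eigenvalues of $P^{-1}P'$ and put

$$
\Delta_1(P,P')=\sum_i|\ln\theta_i|,\qquad \Delta_\infty(P,P')=\max_i|\ln\theta_i|.
$$

Both are metrics, invariant under congruence and inversion. They are the path metrics of the length elements $\|P^{-1/2}\dot PP^{-1/2}\|$ in the trace norm and the spectral norm, respectively [12].

**Proposition 2.** *We have $J=I+t^2ADA^T$, where $D=\operatorname{diag}(D_i)=\partial x/\partial v$ satisfies $0\prec D\preceq I$ and $\|v\|_D\le\|x\|+\sqrt\nu$. Along any smooth curve,*

$$
\pm\dot D_i\preceq 2m_i^{-1/2}\|\dot v_i\|_{D_i}D_i. \tag{10}
$$

*Moreover, $I\preceq J\preceq2t^2I$, the map $G(\cdot,t)$ is a diffeomorphism of $R^m$, and its zero $y(t)$ is smooth in $t$.*

*Proof.* The function $\psi(x)=-\ln(x_0^2-\|\bar x\|^2)$ is a self-concordant barrier with parameter $2$ [13]. Thus

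$$
\pm\psi'''[h]\preceq2\|h\|_{\psi''}\psi'',\qquad \|\psi'\|^2_{(\psi'')^{-1}}\le2.
$$

Let $\Phi_i(x_i)=\frac12\|x_i\|^2+m_i\psi(x_i)$. Since $\psi'(x)=-2x^{-1}$, we have $\Phi_i'(x_i)=x_i-tz_i=v_i$. Hence $D_i=(\Phi_i'')^{-1}$, which is bounded above by both $I$ and $(m_i\psi'')^{-1}$. The triangle inequality gives the bound on $\|v\|_D$.

Next, $\pm\Phi_i'''[h]\preceq2m_i^{-1/2}\|h\|_{\Phi_i''}\Phi_i''$ and $\dot D_i=-D_i\Phi_i'''[D_i\dot v_i]D_i$, which proves (10). The formula for $J$ is the chain rule, and its bounds follow from (3). Since $J\succeq I$, the smooth map $G(\cdot,t)$ is strongly monotone, which gives the last assertions. □

For a smooth curve $(y,t)$ with $t$ nondecreasing, define the *length*

$$
\ell=\int\Big(\rho\,\frac{\dot t}{t}+\|\dot y\|_J\Big).
$$

**Proposition 3.** *Let such a curve have length $\ell$ and end at parameter $t'$. Then $x$ and $y$ each change by at most $\ell$ in norm, and the Jacobians $J,J'$ at its ends satisfy*

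$$
\Delta_\infty(J,J')\le4\ell,\qquad \Delta_1(J,J')\le4\sqrt{N(t')}\,\ell.
$$

*Proof.* Let $\dot\ell$ denote the integrand. From $\dot v=(\dot t/t)v+tA^T\dot y$ we get $\|\dot x\|=\|D\dot v\|\le\|\dot v\|_D\le\dot\ell$. Also $\|\dot y\|\le\dot\ell$.

Put $P_i=t^2J^{-1/2}A_iD_iA_i^TJ^{-1/2}$, so that $\sum P_i=I-J^{-1}$. Since $0\preceq P_i\preceq I$ and $P_i$ has rank at most $m_i$, we have $\operatorname{tr}P_i\le m_i$. Since $J\preceq I+t^2AA^T$, we have $\sum\operatorname{tr}P_i\le N(t)\le\nu$.

By (10), the matrix $E=J^{-1/2}\dot JJ^{-1/2}$ satisfies

$$
\pm E\preceq S:=2\sum_i\Big(\frac{\dot t}t+m_i^{-1/2}\|\dot v_i\|_{D_i}\Big)P_i\preceq4\dot\ell\,I.
$$

Comparing diagonal entries in an eigenbasis of $E$ bounds the trace norm of $E$ by $\operatorname{tr}S$. By the Cauchy-Schwarz inequality,

$$
\operatorname{tr}S\le2\frac{\dot t}tN(t)+2\|\dot v\|_D\Big(\sum_i\frac{(\operatorname{tr}P_i)^2}{m_i}\Big)^{1/2}\le4\sqrt{N(t)}\,\dot\ell.
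$$

Now integrate, using that $N$ is nondecreasing. □

In particular, the norms $\|\cdot\|_J$ and $\|\cdot\|_{J^{-1}}$ change by a factor of at most $\exp(2\ell)$ along the curve.

**Lemma 4.** *Fix $(y,t)$, and evaluate $J,\lambda,\rho$ there.*

*(a) If $\|d\|_J\le1/10$, the segment to $(y+d,t)$ has length at most $2\|d\|_J$.*

*(b) If $\lambda\le1/10$, a curve at fixed $t$ of length at most $2\lambda$ leads to $(y(t),t)$.*

*(c) If $\lambda\le\tau\le\delta$ and $t\le t'\le t(1+\tau/\rho)$, the segment to $(y,t')$ has length at most $\tau$, and $\lambda(y,t')\le4\tau$.*

*Proof.* For (b), take the curve defined by $G(y_\theta,t)=(1-\theta)G(y,t)$, $0\le\theta\le1$. In both (a) and (b), the partial length satisfies $\dot\ell\le a\exp(2\ell)$, with $a=\|d\|_J$ or $a=\lambda$. Hence $\ell\le-\frac12\ln(1-2a)\le2a$.

For (c), let $\theta\in[t,t']$ be the parameter. Since $\|\partial x/\partial\theta\|\le\|v\|_D/\theta\le\rho(y,\theta)/\theta$, the ratio $\rho(y,\theta)/\theta$ is nonincreasing. The length is therefore at most $\rho(y,t)(t'-t)/t\le\tau$. Moreover, at $(y,\theta)$,

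$$
\frac{\partial}{\partial\theta}\frac{G}{\theta}=\frac{\theta ADv-y}{\theta^2},\qquad \|\theta ADv-y\|_{J^{-1}}\le\|v\|_D+\|y\|\le\rho.
$$

Integration gives $\lambda(y,t')\le(t'/t)\exp(2\tau)(\lambda(y,t)+\tau)\le4\tau$. □

**Lemma 5.** *We have $Q(s,\eta)=Ms$ for a symmetric $M$ with*

$$
I\preceq M\preceq2t^2I,\qquad \Delta_\infty(M,J)\le\frac\eta2,\qquad \|J^{-1/2}MJ^{-1/2}-I\|\le\eta. \tag{11}
$$

*Procedure R is well defined and gives $\Delta_\infty(B,J)\le1/(mt)$, hence $\Delta_1(B,J)\le1/2$.*

*Proof.* Let $M$ be the mean Jacobian on the segment in (7). This segment has length at most $\sqrt2\,th\|s\|\le\eta/8$, so Proposition 3 gives (11).

Each column of $W_m-J$ thus has norm at most $1/(8m^2t)$, and $\|W_m-J\|\le1/(8mt)$. The symmetric part of $W_m$ is positive definite, so its leading principal minors are nonzero. These minors are the determinants of the $W_k$.

Write $W_m=J^{1/2}(I+E)J^{1/2}$, where $\|E\|\le1/(8mt)$. Inversion and symmetrization give $\|J^{1/2}HJ^{1/2}-I\|\le1/(4mt)$, which implies the claim. □

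**Lemma 6.** *Suppose that (C3) makes an update, and write $w=Ms$ as in Lemma 5. Then $H_+$ is positive definite, and $B_+=H_+^{-1}$ satisfies*

$$
\Delta_1(B_+,M)\le\Delta_1(B,M)-\ln\chi,\qquad \Delta_\infty(B_+,M)\le\Delta_\infty(B,M).
$$

*Furthermore, $g^TH_+g\le\chi^4\alpha$.*

*Proof.* In the BFGS case, $\alpha=s^TBs$ and

$$
B_+=B-\frac{Bss^TB}{\alpha}+\frac{ww^T}{\beta},\qquad \frac{\det B_+}{\det B}=\frac\beta\alpha=\frac1\chi.
$$

By a congruence we may take $M=I$, so that $w=s$. Let $\theta_1\ge\dots\ge\theta_m$ be the eigenvalues of $B$. The matrix $B-Bss^TB/\alpha$ annihilates $s$, and its other eigenvalues satisfy $\theta_i\ge\theta_i'\ge\theta_{i+1}$ by interlacing. Hence $B_+$ has eigenvalues $\theta_1',\dots,\theta_{m-1}',1$. This proves positive definiteness and the bound for $\Delta_\infty$.

It also shows that neither $\sum\max\{\ln\theta_i,0\}$ nor $\sum\max\{-\ln\theta_i,0\}$ increases. Their difference $\ln\det B$ changes by $-\ln\chi$, so their sum falls by at least $\ln\chi$. The DFP case is the same argument with $(H,w,M^{-1},\gamma)$ in place of $(B,s,M,\alpha)$.

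Finally, $g^Ts=-\alpha$ and $g^THw=-\beta$. By (9), $g^TH_+g/\alpha$ equals

$$
\frac{\alpha\gamma}{\beta^2}-1+\frac\alpha\beta\qquad\text{or}\qquad1-\frac{\beta^2}{\alpha\gamma}+\frac\alpha\beta.
$$

Both are at most $\chi^2+\chi\le\chi^4$, because $\chi>3/2$. □

**Lemma 7.** *Let C($\tau$) start with $\lambda(y,t)\le4\tau$ and $0<\tau\le\delta$, and let $J=J(y,t)$. In a late iteration, assume also that $\Delta_\infty(B,J)\le\sqrt m-0.01$. Then the procedure terminates, the segment from $y$ to $y+d$ has length at most $10\tau$, and $\lambda(y+d,t)\le\tau$. If $U$ is the sum of $\ln\chi$ over its updates and $B'$ is the final matrix, then*

$$
\Delta_1(B',J)\le\Delta_1(B,J)-U+0.01,\qquad \Delta_\infty(B',J)\le\Delta_\infty(B,J)+0.01. \tag{12}
$$

*It uses $O(1+U+\ln t)$ evaluations in an early iteration and $O(1+U+\sqrt m)$ in a late one.*

*Proof.* (i) *Updates and termination.* By Lemma 6, (11), and the triangle inequality, an update changes $\Delta_1(B,J)$ by at most $m\eta_k-\ln\chi$ and $\Delta_\infty(B,J)$ by at most $\eta_k$. Since $\sum m\eta_k\le0.01$, (12) holds at every stage. So $U$ is bounded, and there are at most $U/\ln(3/2)$ updates.

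At an accepted step,

$$
(g+w)^TH(g+w)=\alpha-2\beta+\gamma\le\alpha-\frac\beta2\le\frac23\alpha. \tag{13}
$$

If the procedure ran forever, $H$ would eventually be constant and $g$ would tend to zero. Then (8) would hold, a contradiction.

(ii) *Accuracy.* Write $\|\cdot\|_*=\|\cdot\|_{J^{-1}}$. At an accepted step, $\beta^2\le\alpha\gamma\le\frac32\alpha\beta$, so $\beta\le\frac32\alpha$. By (11), $\|s\|_J^2\le2\alpha$. Together with $\alpha\le\|g\|_*\|s\|_J$, this gives

$$
\alpha\le2\|g\|_*^2,\qquad \|s\|_J\le2\|g\|_*,\qquad \|g+Js\|_*^2=\|g\|_*^2-2\alpha+\|s\|_J^2\le\|g\|_*^2.
$$

Also $\|w-Js\|_*\le\eta_k\|s\|_J$. Thus $\|g\|_*$ grows by a factor of at most $1+2\eta_k$ and always stays below $5\tau$. Summing the errors gives

$$
\|G(y,t)+Jd-g\|_*\le10\tau\sum\eta_k\le0.1\tau.
$$

On exit, $\|g\|_*\le\tau/4$. In an early iteration this follows from $J\succeq I$. In a late one it follows from $J^{-1}\preceq\exp(\sqrt m)H$, which holds by (12). Hence $\|G(y,t)+Jd\|_*\le0.35\tau$ and $\|d\|_J\le5\tau$. By Lemma 4(a), the segment has length at most $10\tau$. Proposition 3, applied along it, gives

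$$
\lambda(y+d,t)\le\exp(20\tau)\big(0.35+5(\exp(40\tau)-1)\big)\tau\le\tau.
$$

(iii) *Accepted steps.* Suppose there are $a\ge1$ of them, and let $\bar\alpha$ be the value of $\alpha$ at the last one. At the first one, $\alpha\le50\tau^2$ by (ii). By (13) and Lemma 6,

$$
\bar\alpha\le50\tau^2(2/3)^{a-1}\exp(4U). \tag{14}
$$

In a late iteration, the failure of (8) gives $\bar\alpha>\tau^2\exp(-\sqrt m)/16$. Hence $a=O(1+U+\sqrt m)$.

In an early iteration, updates do not affect (8). The test therefore fails just before the last accepted step and holds just after it. Subtracting the two thresholds gives, for that step,

$$
\frac{\tau^2}{64a^2(a+1)^2}\le\|w\|^2\le2t^2\beta\le3t^2\bar\alpha.
$$

With (14), this yields $a=O(1+U+\ln t)$. Each accepted step and each update costs one evaluation. □

Let $u(t)$ be the point obtained from $y(t)$ by (5).

**Lemma 8.** *For all data satisfying (3), every iteration of Algorithm A is finite, and every call of C satisfies the hypotheses of Lemma 7. Every round starts with $\lambda\le\delta$. For $j\ge1$,*

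$$
\lambda(y_j,t_j)\le\delta t_j^{-2},\qquad \|u_j-u(t_j)\|\le t_j^{-2},\qquad \operatorname{err}(u_j)\le\frac{\max\{\rho(y_j,t_j),\nu\}}{t_j}. \tag{15}
$$

*Proof.* The map $v\mapsto x$ is nonexpansive, and its value at $0$ has norm at most $\sqrt\nu$. So $\|x\|\le\sqrt\nu+1$ at $(y,t)=(0,2)$, and (3) gives $\lambda(0,2)\le\|G(0,2)\|\le\delta$.

We argue by induction over the steps. By Lemmas 4(c) and 7, each round of (3.1) preserves $\lambda\le\delta$, and each round of (3.2) divides the bound on $\lambda$ by four. One round increases $\Delta_\infty(B,J)$ by at most $4\delta+0.01+40\delta=0.054$. In a late iteration, at most $\lceil\sqrt m\rceil$ rounds follow each restart, and

$$
\tfrac12+0.054\lceil\sqrt m\rceil\le\sqrt m.
$$

This verifies the additional hypothesis of Lemma 7.

Whenever $\lambda\le\delta$, Lemma 4(b) and Proposition 3 give

$$
\rho(y,t)\le\rho(y(t),t)+1. \tag{16}
$$

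The right side is bounded on $[t_j,t_j^2]$, so (3.1) terminates.

The first bound in (15) follows from (2.3) or (3.2). The second follows from Lemma 4(b), Proposition 3, and $z=c-A^Ty+x/t$. For the third, use $\|G\|\le\sqrt2\,t\lambda\le1$ and

$$
Ax-b=\frac{G-y}{t},\qquad A^Ty+z-c=\frac xt,\qquad x^Tz=\frac{\nu-m}{t}. \qquad\square
$$

Our only hypothesis on the problem is the following.

**(H)** System (2) has a solution $(\tilde x,\tilde y,\tilde z)$.

We fix any such solution and put $R=\|(\tilde x,\tilde y)\|$.

**Lemma 9.** *Under (H), $\rho(y,t)\le\bar\rho:=4(\sqrt\nu+R)$ whenever $\lambda(y,t)\le\delta$. There are a positive integer $q_*$ and a map $Z$, analytic near $0$, such that $u(t)=Z(t^{-1/q_*})$ for all large $t$. The point $u^*=Z(0)$ solves (2).*

*Proof.* For $(x,y,z)=u(t)$, subtracting (2) from (4) gives

$$
x^T(x-\tilde x)+y^T(y-\tilde y)=t(x-\tilde x)^T(z-\tilde z)\le t\,x^Tz\le\nu,
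$$

because $K$ is self-dual. Hence $\|(x,y)\|\le R+\sqrt\nu$, and (16) gives the bound on $\rho$.

Thus $u(t)$ is bounded, and it is semialgebraic by (5) and (6). By the Newton-Puiseux theorem, a bounded semialgebraic function of $\xi>0$ is, near $0$, a convergent power series in $\xi^{1/q}$ for some positive integer $q$ (see [9, Section 4]). Apply this with $\xi=1/t$, and let $q_*$ be the least integer that serves for all coordinates. Letting $t\to\infty$ in (4) shows that $u^*$ solves (2). □

**Theorem 10.** *Let the data satisfy (3). If (H) fails, then $\|u_j\|\to\infty$. If (H) holds, the whole sequence $\{u_j\}$ converges to the solution $u^*$ of (2). In that case, for $0<\varepsilon\le1$ put*

$$
T=\frac{4(\nu+R)}\varepsilon,\qquad L=\ln T,\qquad N=N(T^2)\le m.
$$

*Then Algorithm A produces an iterate with $x,z\in K$ and KKT error at most $\varepsilon$ within*

$$
O\Big((\sqrt\nu+R)\,L\,\big(\sqrt N+\min\{L,\sqrt m\}\big)\Big) \tag{17}
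$$

*evaluations.*

*Proof.* By (15), every accumulation point of $\{u_j\}$ solves (2). This proves the first assertion. Under (H), convergence follows from (15) and Lemma 9.

The first iterate with $t_j\ge T$ has error at most $\varepsilon$ by (15). We count the work in the iterations with $t_j<T$. Since $\ln t_j$ at least doubles each time, these satisfy $\sum\ln t_j\le2L$. Iteration $j$ has $O(\bar\rho\ln t_j)$ rounds. So there are $O(\bar\rho L)$ rounds in all, each with $t\le T^2$.

(i) *The terms $U$.* Consider the potential $\Psi=\Delta_1(B,J(y,t))\ge0$. Initially $\Psi=\ln\det J\le4m\|A\|^2\le1$, and after a restart $\Psi\le1/2$. By Proposition 3, Lemma 4(c), and Lemma 7, a round changes $\Psi$ by at most

$$
44\delta\sqrt N+0.01-U.
$$

Split the rounds into consecutive runs at the restarts. No long step occurs inside a run, because an accepted long step is followed by a late iteration, which begins with R. Every run therefore starts with $\Psi\le1$. Summing over the nonempty runs gives $\sum U=O(\bar\rho L(1+\sqrt N))$.

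(ii) *The other terms of Lemma 7.* In an early iteration, $\ln t\le2\ln t_j\le2\min\{L,\sqrt m\}$. A late iteration occurs only if $\sqrt m\le L$. So these terms cost $O(\min\{L,\sqrt m\})$ per round. The restarts in Step 3 occur only in late iterations and add $O(\sqrt m)$ per round, which is of the same order.

(iii) *Steps 1 and 2.* One value of $q$ costs $2\omega(\omega+1)+1\le48p^2q^2$ evaluations. In a late iteration, these two steps thus cost at most $m+1+48p^2j^3$. This is $O(m\ln t_j)$, since $p^2\le4m$ and $\ln t_j\ge2^j\ln2$. The total is $O(mL)$, and it arises only when $\sqrt m\le L$. As $m\le\nu$, it is covered by (17).

Adding (i)–(iii) completes the proof. □

**Corollary 11.** *Let (3) and (H) hold, and let $\zeta\ge\max\{1,R\}$ be known. Apply Algorithm A to $(A,b/\zeta,c/\zeta)$ and multiply its iterates by $\zeta$. Then KKT error $\varepsilon\in(0,1]$ is reached within $O(\sqrt{m\nu}\ln(\nu\zeta/\varepsilon))$ evaluations. If $m\le n$, then $\nu\le3\min\{n,rm\}$.*

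*Proof.* The rescaled problem satisfies (3) and has $R\le1$. Multiplication by $\zeta$ increases the error by a factor of at most $\zeta^2$. Apply (17) with accuracy $\varepsilon/\zeta^2$ and $N\le m$. The bound on $\nu$ follows from its definition. □

If $L\le\sqrt m$, all iterations counted in Theorem 10 are early. The method then makes only BFGS and DFP updates from $H=I$, and (17) becomes $O((\sqrt\nu+R)L(\sqrt N+L))$.

## 4. Local Superlinear Convergence

We now show that the long step is eventually always accepted. Constants in this section may depend on the data and on $p$, but not on $j$.

**Lemma 12.** *Under (3) and (H), for all large $j$, Step 2 is accepted with some $q\le q_*$.*

*Proof.* For large $j$, the iteration is late and $j\ge q_*$. It suffices to show that the trial $q=q_*$ passes (2.3) if it is reached. Write $(y,t)=(y_j,t_j)$ and $\omega=4pq$.

(i) *The samples.* Fix $i\le\omega$, and put $t'=t^{(i)}$ and $\bar y=y(t')$. We have $t'/t=1+O(1/t)$, $\rho(y,t)\le\bar\rho$, and $\lambda(y,t)\le\delta t^{-2}$. Apply Lemma 4(c) with $\tau=O(1/t)$, and then Lemma 4(b). This joins $(y,t)$ to $(\bar y,t')$ by a curve of length $O(1/t)$.

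By Proposition 3 and Lemma 5, every Jacobian on this curve is within $O(1/t)$ of $B$ in $\Delta_\infty$. In particular, $B\succeq I/2$ for large $t$, and $\|y-\bar y\|_B\le C_1/t$ for some constant $C_1$.

Let $y'$ be any point with $\|y'-\bar y\|_B\le C_1/t$, and let $M$ be the mean Jacobian between $\bar y$ and $y'$ at parameter $t'$. Lemma 4(a) and Proposition 3 give $\Delta_\infty(B,M)=O(1/t)$. Since $G(y',t')=M(y'-\bar y)$,

$$
\|y'-HG(y',t')-\bar y\|_B\le\frac{C_2}{t}\|y'-\bar y\|_B.
$$

For $t\ge C_2$, the steps of (2.1) therefore remain in this ball, and

$$
\|y^{(i)}-y(t^{(i)})\|=O(t^{-2\omega-1}). \tag{18}
$$

(ii) *The interpolation.* Put $\xi=t^{-1/q}$. The nodes $\xi/(1+i/t)$ and the target $\xi^p$ lie in $[0,\xi]$. By Lemma 9, the derivative of $Z$ of order $\omega+1$ is bounded near $0$. The interpolation remainder formula, applied to each coordinate, shows that the polynomial through the exact values $y(t^{(i)})$ misses $y(t^p)$ by

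$$
O(\xi^{\omega+1})=O(t^{-4p-1/q}).
$$

For $t\ge\omega$, distinct nodes are at least $\xi/(4t)$ apart. Each Lagrange weight at the target is then at most $(4t)^\omega$ in absolute value, so the errors (18) contribute $O(t^{-\omega-1})$. Since $\omega\ge4p$, we obtain $\|\hat y-y(t^p)\|=o(t^{-4p})$. By Proposition 2,

$$
\|G(\hat y,t^p)\|\le2t^{2p}\|\hat y-y(t^p)\|=o(t^{-2p}).
$$

Thus (2.3) holds for large $j$. □

**Theorem 13.** *Under (3) and (H), the sequence $\{u_j\}$ converges to $u^*$ with Q-order $p$:*

$$
\lim_{j\to\infty}\frac{\|u_{j+1}-u^*\|}{\|u_j-u^*\|^p}\in(0,\infty). \tag{19}
$$

*For all large $j$, iteration $j$ uses at most $m+50p^2q_*^3$ evaluations. Consequently, there is a constant $C$, depending on the data and on $p$, such that for $0<\varepsilon\le1/3$ an iterate with $\|u_j-u^*\|\le\varepsilon$ is obtained within*

$$
C+(m+50p^2q_*^3)\,\frac{\ln\ln(1/\varepsilon)}{\ln p} \tag{20}
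$$

*evaluations.*

*Proof.* On the path $u(t)$ we have $x^Tz=(\nu-m)/t\ge2/t$, whereas $x^Tz=0$ at $u^*$. Since the path is bounded, $t\|u(t)-u^*\|$ is bounded away from zero. The first nonzero term of the power series of $Z-u^*$ therefore gives

$$
\|u(t)-u^*\|=(C_0+o(1))\,t^{-a},\qquad C_0>0,\quad 0<a\le1.
$$

By (15), also $\|u_j-u^*\|=(C_0+o(1))t_j^{-a}$. Lemma 12 gives $t_{j+1}=t_j^p$ for large $j$, so the limit in (19) is $C_0^{1-p}$.

Such an iteration consists of one restart and the trials $q\le q_*$. These cost at most $m+1+48p^2q_*^3$ evaluations. Finally, $\ln t_j$ is eventually a positive constant times $p^j$, which yields (20). □

The order (19) refers to the iterations of Algorithm A, while (20) gives the rate in single evaluations. For $p=1+\lfloor\sqrt m\rfloor$, doubling the number of correct digits asymptotically costs $O(q_*^3m/\ln(m+1))$ evaluations on average, with an absolute constant. For comparison, Gay's theorem [14] for Broyden's method on the system of [1] allows $2(2n+m+1)$ evaluations per doubling, and it requires smoothness and a nonsingular Jacobian at the solution.

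If the Jacobian of $(Ax-b,\ A^Ty+z-c,\ x\circ z)$ is nonsingular at $u^*$, the analytic implicit function theorem gives $q_*=1$. In general we prove no polynomial bound on $q_*$ or $C$. The global bound (17) involves neither.

## 5. Examples

We report no numerical experiments. The following two examples, checked by hand, show the role of (H). The scaling (3) does not affect their conclusions.

*Example 14.* Let $K$ be the second-order cone in $R^3$, $A=(1,0,0)$, $b=-1$, and $c=0$. The matrix has full row rank, but the primal problem is infeasible. So the rank condition cannot replace (H).

*Example 15.* Let $K$ be the product of the second-order cone in $R^3$ and $R_+$, and take

$$
A=\begin{pmatrix}1&0&0&0\\0&1&0&0\\0&0&1&-1\end{pmatrix},\qquad b=(1;1;0),\qquad c=0.
$$

The solutions of (2) are

$$
x=(1;1;0;0),\qquad y=(-s;s;0),\qquad z=(s;-s;0;0),\qquad s\ge0.
$$

Although $A$ has full row rank, the solution set is unbounded, and so are the level sets used in [1]. The primal problem has no strictly feasible point. Strict complementarity fails in the last block at every solution.

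For $h>0$, the point $x=(\sqrt{1+h^2};1;h;h)$, $y=0$, $z=0$ has KKT error $O(h^2)$ and distance at least $h$ from the solution set. Hence no local Lipschitz error bound holds at the solution with $s=0$. On the path $u(t)$, the last components of $x$ and $z$ both tend to zero and have product $2/t$, so $q_*\ge2$. Nevertheless (H) holds, and Theorems 10 and 13 apply.
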